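\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Pp}{\mathbb P_\psi}
\newcommand{\pref}{\mathrm{pref}}
\newcommand{\anc}{\mathrm{anc}}

\title{A Short Proof of the Convergence Rate for\\ Anchor-guided Reward Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian reward models assign a mean and a variance to each response, and two
anchor labels make both identifiable. Fang, Han, Zhang and Zhou proved a
non-asymptotic rate for the resulting sieve maximum likelihood estimator using
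covering numbers, chaining, Talagrand's inequality and peeling. We give a short,
self-contained proof that uses none of these tools. A Gaussian perturbation of
the parameter reduces the uniform bound for each dataset to Markov's inequality
for three scalar random variables. We recover the original bound for every
anchor weight $0<\lambda\le1$, the range covered by the original proof, and we
improve its dependence on small $\lambda$. As $\lambda\to\infty$, the printed
bound cannot hold with a constant independent of $\lambda$. We prove a corrected
bound for all $\lambda>0$ and show that the correction is sharp up to a
logarithmic factor.
\end{abstract}

\section{Introduction}

Annotators often disagree about which of two responses is better. A Gaussian
reward model describes this disagreement through a reward mean $r$ and a
log-standard-deviation $g$, but comparisons alone do not determine these two
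functions. \citet{fang} add two thresholded quality labels per response, called
anchors, and minimize a preference loss plus $\lambda$ times an anchor loss over
$K$-dimensional sieves. Their Theorem~1 asserts that, for every $t\ge1$, with
probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:source}
\|\hat r-r^*\|_{L_2(\Pp)}+\|\hat g-g^*\|_{L_2(\Pp)}\le C\,\cE,
\end{equation}
where $C$ depends only on the truncation level and the anchor thresholds, and
\[
\cE=C_{\mathrm{app}}\sqrt{1+\lambda^{-1}}\,
\bigl(K^{-\alpha_r/d}+K^{-\alpha_g/d}\bigr)
+\lambda^{-1}\sqrt{\frac{K+t}{n_\pref}}+\sqrt{\frac{K+t}{n_\anc}} .
\]
We display the sieve approximation constant $C_{\mathrm{app}}$, which they
absorb into $C$.

The difficulty in \eqref{eq:source} is that the loss is nonconvex and the bound
has no logarithmic factor. The original proof, which is the only one we know of,
divides the sieve into shells and bounds the metric entropy of each shell. It
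then applies chaining and Talagrand's inequality, and recombines the shells by
peeling.

We use the smoothness of the likelihood instead. A Gaussian perturbation of scale
$n^{-1/2}$ changes the log-likelihood of $n$ observations by only $O(K)$ on
average. The likelihood ratio at every point of the sieve can therefore be
compared with one fixed Gaussian integral of likelihood ratios, and this
integral has expectation at most one. The tools are Taylor's formula and the
inequalities of Jensen and Markov.

The range of $\lambda$ needs a comment. The statement in \citet{fang} allows any
$\lambda>0$, but the proof invokes $0<\lambda\le1$, just before their equations
(A.34) and (A.47). Some restriction is necessary, because \eqref{eq:source} is
false if $\lambda$ may grow while $C$ stays fixed.

We make three contributions: (1) an elementary proof of \eqref{eq:source} for all
$0<\lambda\le1$, with the same probability and no additional assumption;
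(2) from the same proof, a bound for all $\lambda>0$ in which the coefficient
$\lambda^{-1}$ of the preference term becomes
$\{\lambda^{-1}\log(e+\lambda^{-1})\}^{1/2}$; (3) a counterexample to the
printed statement for large $\lambda$.

\textbf{Related work.} Three bodies of work bear on the proof.
\textbf{\emph{(i) Localized empirical processes.}} The model, the estimator and
the inversion formula in Section~\ref{sec:id} are due to \citet{fang}, whose
analysis follows classical sieve theory \citep{shen}. Local and offset Rademacher
complexities \citep{bartlett,liang,kanade} are the standard alternative for
linear classes. That route relies on symmetrization, contraction and
concentration of suprema, none of which is needed here.
\textbf{\emph{(ii) Likelihood-ratio inequalities.}} Hellinger bounds obtained
from the square root of the likelihood ratio are classical \citep{barron}.
\citet{zhang} integrates the likelihood ratio against a prior, and Steps~1 and~3
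in Appendix~\ref{app:main} are an instance of his argument. The closest result of
this kind is that of \citet{brinda}, who obtain rates without a logarithm for
maximum likelihood over a grid. The quadratic term in our
Proposition~\ref{prop:main} plays the role of their pseudo-penalty. Random
rounding has been used to extend such bounds to continuous parameters
\citep{chatterjee,kawakita}.
\textbf{\emph{(iii) PAC-Bayesian perturbation.}} \citet{audibert} obtain rates
without a logarithm for a randomized estimator on a bounded subset of a linear
space. Proving uniform bounds by Gaussian perturbation follows \citet{catoni} and
\citet{giulini}. From the former we also take the idea of bounding the cost of a
perturbation by the minimum of a constant and a variance. \citet{lemire} study
this cost for smooth losses and control it by Rademacher complexity. Our
contribution is to combine these ideas into a direct analysis of the exact sieve
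estimator, in which the cost is a single sum of independent variables in $[0,1]$.

\section{Preliminaries}

A prompt--response pair is represented by a feature
$u=\psi(x,y)\in\mathcal U\subset\R^d$ with law $\Pp$. We write $|\cdot|$ for the
Euclidean norm and take square roots of vectors entrywise. For
$f=(r,g):\mathcal U\to\R^2$, let $\|f\|^2=\int|f|^2\,d\Pp$. The true pair is
$f^*=(r^*,g^*)$.

\textbf{Gaussian reward model.} A response with parameter $\theta=(r,g)\in\R^2$
has utility distributed as $\mathcal N(r,e^{2g})$. Fix thresholds
$\tau_1<\tau_2$, and let $\Phi$ be the standard normal distribution function. The
probabilities of being preferred to a response with parameter $\theta'=(r',g')$,
and of exceeding $\tau_k$, are
\[
p(\theta,\theta')=\Phi\Bigl(\frac{r-r'}{\sqrt{e^{2g}+e^{2g'}}}\Bigr),
\qquad
q_k(\theta)=\Phi\Bigl(\frac{r-\tau_k}{e^{g}}\Bigr),\quad k=1,2.
\]
The class probability vectors $\pi_\pref=(1-p,\,p)$ and
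$\pi_\anc=(1-q_1,\,q_1-q_2,\,q_2)$ are smooth and have positive entries.

\textbf{Truncated sieve.} Let $\mathcal R_K$ and $\mathcal G_K$ be
$K$-dimensional linear spaces of functions on $\mathcal U$, and put
\[
V=\mathcal R_K\times\mathcal G_K,\qquad Q=[-B_\Theta,B_\Theta]^2,\qquad
\Theta_K=\{f\in V: f(\mathcal U)\subset Q\}.
\]
Throughout, $C$ depends only on $B_\Theta,\tau_1,\tau_2$ and may change from line
to line.

\section{Identifiability}\label{sec:id}

The anchor probabilities determine the parameter in a Lipschitz way. This is the
observation of \citet{fang}, which we state for the Hellinger distance.

\begin{proposition}[Stable identification from two anchors]\label{prop:id}
There is $c\in(0,1]$, depending only on $B_\Theta,\tau_1,\tau_2$, such that
\[
\bigl|\sqrt{\pi_\anc(\theta)}-\sqrt{\pi_\anc(\theta')}\bigr|^2
\ge c\,|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in Q.
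\]
\end{proposition}

\begin{proof}
With $z_k=\Phi^{-1}(q_k)$, we have $g=\log\frac{\tau_2-\tau_1}{z_1-z_2}$ and
$r=\tau_1+e^gz_1$. These formulas are smooth in $q=(q_1,q_2)$ on the open
triangle $\{0<q_2<q_1<1\}$. They are therefore Lipschitz on the convex hull of
$q(Q)$, which is a compact subset of that triangle. Finally, $1-q_1$ and $q_2$
are entries of $\pi_\anc$, and $|a-b|\le2|\sqrt a-\sqrt b|$ for $a,b\in[0,1]$.
\end{proof}

\section{Methodology}

\textbf{A common form for the two datasets.} A preference observation consists
of two features and a soft label $\bar C\in[0,1]$. An anchor observation consists
of one feature and two binary labels $A_2\le A_1$. We write either dataset as
$(X_i,Y_i)_{i\le n}$, where $X$ lists the features and $Y$ is a probability
vector:
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $n$ & $X$ & $f(X)$ & $Y$ & $\pi$\\
\midrule
Preference & $n_\pref$ & $(u_1,u_2)$ & $(f(u_1),f(u_2))$ &
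 $(1-\bar C,\ \bar C)$ & $\pi_\pref$\\
Anchor & $n_\anc$ & $u$ & $f(u)$ & $(1-A_1,\ A_1-A_2,\ A_2)$ & $\pi_\anc$\\
\bottomrule
\end{tabular}
\end{center}
The empirical loss and the squared Hellinger distance to the truth are
\[
\cL(f)=-\frac1n\sum_{i=1}^n\sum_kY_{ik}\log\pi_k(f(X_i)),
\qquad
H(f)=\E_X\bigl|\sqrt{\pi(f(X))}-\sqrt{\pi(f^*(X))}\bigr|^2 .
\]
We add the subscript $\pref$ or $\anc$ when the dataset matters.

\textbf{Joint training objective.} For $\lambda>0$, the estimator
$\hat f=(\hat r,\hat g)$ is any minimizer of $\cL_\pref+\lambda\cL_\anc$ over
$\Theta_K$.

\section{Theory}

We keep only the following parts of the model and of Assumptions~1--3 in
\citet{fang}.

\begin{assumption}[Data generation]\label{ass:data}
Within each dataset the observations are i.i.d., every feature has marginal law
$\Pp$, and $\E[Y\mid X]=\pi(f^*(X))$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bdd}
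The function $f^*$ is measurable and takes values in $Q$.
\end{assumption}

\begin{assumption}[Sieve approximation]\label{ass:sieve}
The functional $\|\cdot\|$ is a norm on $V$, and
\[
a_K:=\min_{f\in\Theta_K}\|f-f^*\|
\le C_{\mathrm{app}}\bigl(K^{-\alpha_r/d}+K^{-\alpha_g/d}\bigr).
\]
\end{assumption}

The norm property follows from their basis stability condition. It makes $V$ a
Euclidean space of dimension $2K$ in which $\Theta_K$ is compact. Their separate
approximation bounds for $r^*$ and $g^*$ give the bound on $a_K$, because
$\Theta_K$ is a product set. The two datasets need not be independent of each
other.

All of the probabilistic work is in the next inequality, which concerns one
dataset at a time.

\begin{proposition}[Uniform likelihood inequality]\label{prop:main}
Let Assumptions~\ref{ass:data}--\ref{ass:sieve} hold. Fix either dataset,
$f_0\in\Theta_K$, $\delta\in(0,1]$ and $t\ge1$. With probability at least
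$1-e^{-t}$, every $f\in\Theta_K$ satisfies
\begin{equation}\label{eq:main}
H(f)\le\cL(f)-\cL(f_0)+\delta\|f-f_0\|^2
+C\Bigl[\|f_0-f^*\|^2+\frac{K\log(e/\delta)+t}{n}\Bigr].
\end{equation}
\end{proposition}

Adding the two instances of \eqref{eq:main} and using Proposition~\ref{prop:id}
gives the rate.

\begin{theorem}[Non-asymptotic rate]\label{thm:rate}
Let Assumptions~\ref{ass:data}--\ref{ass:sieve} hold, and let $\lambda>0$ and
$t\ge1$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:rate}
\|\hat f-f^*\|^2\le C\Bigl[(1+\lambda^{-1})\,a_K^2
+\frac{K\log(e+\lambda^{-1})+t}{\lambda\,n_\pref}+\frac{K+t}{n_\anc}\Bigr],
\end{equation}
and consequently
\begin{equation}\label{eq:corrected}
\|\hat r-r^*\|_{L_2(\Pp)}+\|\hat g-g^*\|_{L_2(\Pp)}\le C\sqrt{1+\lambda}\;\cE .
\end{equation}
The bound \eqref{eq:source} itself holds on this event whenever $\lambda\le1$,
and also whenever $n_\anc\le\lambda n_\pref$.
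\end{theorem}

With $\alpha=\min\{\alpha_r,\alpha_g\}$, the second form of the original theorem
follows from $K^{-\alpha_r/d}+K^{-\alpha_g/d}\le2K^{-\alpha/d}$. For fixed
$\lambda$ and $n_{\min}=\min\{n_\pref,n_\anc\}$, the choice
$K\asymp n_{\min}^{d/(2\alpha+d)}$ gives the rate
$n_{\min}^{-\alpha/(2\alpha+d)}$ of \citet{fang}.

The factor $\sqrt{1+\lambda}$ in \eqref{eq:corrected} cannot be removed, or
replaced by a smaller power of $1+\lambda$, even for histogram sieves.

\begin{proposition}[Large anchor weights]\label{prop:counter}
There are a model satisfying all the assumptions of \citet{fang} and a constant
$b>0$ with the following property. For every $K\ge2$ and $\lambda=K$, one can
choose $n_\pref,n_\anc\ge K^2$ and $t\ge1$ such that, with probability greater
than $2e^{-t}$, every minimizer satisfies
\[
\|\hat r-r^*\|_{L_2(\Pp)}\ge b\sqrt{\lambda/\log\lambda}\;\cE .
\]
\end{proposition}

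Appendices~\ref{app:main} and~\ref{app:rate} complete the proof of
Theorem~\ref{thm:rate}. Proposition~\ref{prop:counter} is not used there and is
proved in Appendix~\ref{app:counter}.

\section{Conclusion}

The rate for anchor-guided reward modeling follows from three facts: the anchor
map has a Lipschitz inverse, likelihood ratios have expectation at most one, and
a centered perturbation changes a smooth loss on average only to second order.
Using these facts directly removes the need for empirical process theory. It also
sharpens the bound for small anchor weights and corrects it for large ones.

\appendix

\section{Proofs for the Theory Section}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

A perturbed function may leave $\Theta_K$, so we first modify $\pi$ outside the
truncation box. Fix a smooth, compactly supported function $\chi$ equal to $1$ on
$Q$ (for anchors) or on $Q^2$ (for preferences), and replace $\pi(\theta)$ by
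$\pi(\chi(\theta)\theta)$. This changes nothing in \eqref{eq:main} or in
Assumption~\ref{ass:data}. Now $\pi$ is smooth, positive and constant outside a
compact set. Hence it is Lipschitz, its entries are bounded away from zero, and
the functions
\[
\phi(\theta)=\sum_ky_k\log\pi_k(\theta)
\qquad\text{and}\qquad
\phi(\theta)=\bigl|\sqrt{\pi(\theta)}-\sqrt y\bigr|^2
\]
are bounded and have bounded Hessians, uniformly over probability vectors $y$.
For any such $\phi$, any $\theta$ and any centered random vector $\xi$,
boundedness and Taylor's formula give
\begin{equation}\label{eq:taylor}
|\E\phi(\theta+\xi)-\phi(\theta)|\le C\min\{1,\E|\xi|^2\}.\tag{A.1}
\end{equation}
For $f\in V$, define
\[
S(f)=n\bigl(\cL(f)-\cL(f^*)\bigr),\qquad F(f)=\tfrac12\bigl(nH(f)-S(f)\bigr).
\]
By Assumption~\ref{ass:data}, $\E|h(X)|^2\le2\|h\|^2$ for every measurable
$h:\mathcal U\to\R^2$.

\paragraph{Step 1. Bound the likelihood ratio at a fixed point.}
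Fix $f\in V$ and $s\in\R$, and abbreviate $\pi_k=\pi_k(f(X))$ and
$\pi_k^*=\pi_k(f^*(X))$. Since $Y$ is a probability vector, Jensen's inequality
gives $\prod_k(\pi_k/\pi_k^*)^{sY_k}\le\sum_kY_k(\pi_k/\pi_k^*)^s$. By
independence and $\E[Y_k\mid X]=\pi_k^*$,
\[
\E e^{-sS(f)}\le\Bigl(\E\sum_k\pi_k^{s}(\pi_k^*)^{1-s}\Bigr)^n .
\]
For $s=\frac12$, the expectation on the right is $1-H(f)/2$. For $s=-1$, it is
\[
1+\E\sum_k\frac{(\pi_k-\pi_k^*)^2}{\pi_k}\le1+C\|f-f^*\|^2 .
\]
Using $1+x\le e^x$, we obtain
\begin{equation}\label{eq:moments}
\E e^{F(f)}\le1\quad\text{for all }f\in V,
\qquad
\E e^{S(f_0)}\le e^{Cn\|f_0-f^*\|^2}.\tag{A.2}
\end{equation}

\paragraph{Step 2. Perturb the parameter.}
Let $w\sim\mathcal N(0,I/n)$ in the Euclidean space $(V,\|\cdot\|)$, and let
$\E_w$ average over $w$ with the data held fixed. Put
\[
v(X)=\min\{1,\E_w|w(X)|^2\},\qquad T=\sum_{i=1}^nv(X_i).
\]
Then $\E v(X)\le2\E_w\|w\|^2=4K/n$. Since $e^x\le1+2x$ on $[0,1]$,
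\begin{equation}\label{eq:T}
\E e^{T}\le(1+8K/n)^n\le e^{8K}.\tag{A.3}
\end{equation}
Apply \eqref{eq:taylor} to each summand of $S$, with $\xi=w(X_i)$, and to the
integrand of $H$, with $\xi=w(X)$. The errors total at most $CT$ for $S$ and at
most $Cn\E v(X)\le4CK$ for $nH$. Thus, for every sample and every $f\in V$,
\begin{equation}\label{eq:smooth}
F(f)\le\E_wF(f+w)+C(T+K).\tag{A.4}
\end{equation}

\paragraph{Step 3. Compare every point with one integral.}
Let $\mu=\mathcal N(f_0,I/(\delta n))$ on $V$, and let $Z=\int e^{F}\,d\mu$. By
\eqref{eq:moments} and Fubini's theorem, $\E Z\le1$. For any $f\in V$, dividing
the density of $\mu$ by the density of $f+w$ gives
\[
Z=\delta^{K}\,\E_w\exp\Bigl\{F(f+w)+\frac n2\|w\|^2
-\frac{\delta n}2\|f-f_0+w\|^2\Bigr\}.
\]
Apply Jensen's inequality. The term linear in $w$ has mean zero, and the
coefficient of $\|w\|^2$ is $(1-\delta)n/2\ge0$. Hence
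\begin{equation}\label{eq:jensen}
\E_wF(f+w)\le\log Z+K\log(1/\delta)+\frac{\delta n}2\|f-f_0\|^2 .\tag{A.5}
\end{equation}

\paragraph{Step 4. Apply Markov's inequality.}
We have $nH(f)=n(\cL(f)-\cL(f_0))+S(f_0)+2F(f)$. By \eqref{eq:smooth} and
\eqref{eq:jensen}, for every sample and every $f\in V$,
\[
\begin{aligned}
nH(f)\le{}&n\bigl(\cL(f)-\cL(f_0)\bigr)+\delta n\|f-f_0\|^2+2K\log(1/\delta)\\
&+S(f_0)+2\log Z+C(T+K).
\end{aligned}
\]
The variables $S(f_0)$, $Z$ and $T$ do not depend on $f$. Put $t'=t+\log3\le3t$.
By \eqref{eq:moments}, \eqref{eq:T}, $\E Z\le1$ and Markov's inequality, each of
the bounds
\[
S(f_0)\le Cn\|f_0-f^*\|^2+t',\qquad \log Z\le t',\qquad T\le8K+t'
\]
fails with probability at most $e^{-t}/3$. When all three hold, dividing by $n$
gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Choose $f_0\in\Theta_K$ with $\|f_0-f^*\|=a_K$, and let $D$ be the bracket in
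\eqref{eq:rate}. With $c$ from Proposition~\ref{prop:id}, apply
Proposition~\ref{prop:main} to the two datasets, taking
\[
\delta_\anc=\frac c8,\qquad \delta_\pref=\frac{c}{8(1+\lambda^{-1})} .
\]
Then $\delta_\anc+\lambda^{-1}\delta_\pref\le c/4$ and
$\log(e/\delta_\pref)\le C\log(e+\lambda^{-1})$. Both inequalities hold with
probability at least $1-2e^{-t}$. Evaluate them at $\hat f$, and add the anchor
inequality to $\lambda^{-1}$ times the preference inequality. The loss
differences have a nonpositive sum, by the definition of $\hat f$. Since
$H_\pref\ge0$, Proposition~\ref{prop:id} yields
\[
c\|\hat f-f^*\|^2\le H_\anc(\hat f)
\le\frac c4\|\hat f-f_0\|^2+CD
\le\frac c2\|\hat f-f^*\|^2+\frac c2a_K^2+CD .
\]
As $a_K^2\le D$, this proves \eqref{eq:rate}.

Because $\log(e+\lambda^{-1})\le1+\lambda^{-1}$, the middle term of $D$ is at
most $(1+\lambda)\lambda^{-2}(K+t)/n_\pref$. Hence $D\le(1+\lambda)\cE^2$. The
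left side of \eqref{eq:corrected} is at most $\sqrt2\|\hat f-f^*\|$, so
\eqref{eq:corrected} follows, and it gives \eqref{eq:source} for $\lambda\le1$.
If $\lambda>1$ and $n_\anc\le\lambda n_\pref$, the middle term of $D$ is at most
twice the last term. Then $D\le3\cE^2$, and \eqref{eq:source} holds again. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\paragraph{Step 1. Choose the model.}
Take a single prompt, independent uniform features on $[0,1]$, and independent
datasets. Let $f^*=0$, $B_\Theta=1$, $(\tau_1,\tau_2)=(-1,1)$ and
$d=\alpha_r=\alpha_g=C_{\mathrm{app}}=1$. Each comparison has one annotator, so
$\bar C$ is a fair coin. Both sieves consist of the step functions on $K$ equal
cells $I_1,\dots,I_K$, with orthonormal basis $\sqrt K\,\mathbf 1_{I_j}$. Set
\[
\lambda=K,\qquad n_\pref=K^2,\qquad t=K^2\log(2K^2)+2 .
\]
For every $n_\anc\ge K^4$, we have $\cE\le C\sqrt{\log K}/K$. It therefore
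suffices to show that $\|\hat r\|_{L_2(\Pp)}$ is at least a positive constant
times $K^{-1/2}$, with probability greater than $2e^{-t}$.

\paragraph{Step 2. Choose the event.}
Let $E_1$ be the event that every comparison has $u_1\in I_1$, $u_2\in I_2$ and
$\bar C=1$. Its probability is $(2K^2)^{-K^2}=e^{2-t}$. On $E_1$, we have
$\cL_\pref(f)=-\log p(f|_{I_1},f|_{I_2})$.

Let $M(f)=\E\cL_\anc(f)$. The difference $M(f)-M(0)$ is an average of
Kullback--Leibler divergences, so it is nonnegative. For
$f_\epsilon=(\epsilon\mathbf 1_{I_1},0)$, the quantity
\[
\kappa(\epsilon):=K\bigl(M(f_\epsilon)-M(0)\bigr)
=\mathrm{KL}\bigl(\pi_\anc(0,0)\,\|\,\pi_\anc(\epsilon,0)\bigr)
\]
does not depend on $K$ and is $O(\epsilon^2)$. The function
$-\log\Phi(\epsilon/\sqrt2)$ has value $\log2$ and negative derivative at
$\epsilon=0$. We can therefore fix $\epsilon\in(0,1)$ and $\eta>0$, independent
of $K$, such that
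\[
-\log\Phi(\epsilon/\sqrt2)+\kappa(\epsilon)\le\log2-3\eta .
\]
The loss $\cL_\anc(f)$ is a linear combination of the $3K$ empirical frequencies
of cell--class pairs, with coefficients bounded uniformly over $\Theta_K$. By the
law of large numbers, we can choose $n_\anc\ge K^4$ so that
$E_2=\{K\sup_{\Theta_K}|\cL_\anc-M|\le\eta\}$ has probability at least $1/2$. Then
$\mathbb P(E_1\cap E_2)\ge e^{2-t}/2>2e^{-t}$.

\paragraph{Step 3. Use empirical optimality.}
On $E_1\cap E_2$, compare $\hat f$ with $f_\epsilon$ and use
$M(\hat f)\ge M(0)$:
\[
\cL_\pref(\hat f)
\le\cL_\pref(f_\epsilon)+K\bigl(\cL_\anc(f_\epsilon)-\cL_\anc(\hat f)\bigr)
\le\cL_\pref(f_\epsilon)+\kappa(\epsilon)+2\eta\le\log2-\eta .
\]
Let $\hat r_j$ be the value of $\hat r$ on $I_j$, and put
$z_0=\Phi^{-1}(e^\eta/2)>0$. Since $\hat g\ge-1$, the last display implies
$\hat r_1-\hat r_2\ge\sqrt2\,z_0/e$. Consequently,
\[
\|\hat r\|_{L_2(\Pp)}^2\ge\frac{\hat r_1^2+\hat r_2^2}{K}
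\ge\frac{(\hat r_1-\hat r_2)^2}{2K}\ge\frac{z_0^2}{e^2K},
\]
which is the bound required in Step~1. \qed

\end{document}
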